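# A sharp lower bound for empirical phi-divergence tests based on exponentially tilted probabilities under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Felipe, Martín, Miranda and Pardo (2015) looked for tests that keep their level in misspecified moment models. Their statistics are divergences formed from the exponentially tilted probabilities at the null value and at the exponentially tilted empirical likelihood (ETEL) estimator. We determine how far any test computed from these probabilities can go. The parameter is scalar, and we work in explicit neighbourhoods of an arbitrary bounded analytic model satisfying a non-degeneracy condition.

If such a test has pointwise asymptotic level $\alpha$ for the ETEL pseudo-true value, its worst-case limiting power at distance $C/\sqrt n$ is at most $\alpha$, for every $C$. This remains true if the test also uses $o(\sqrt n)$ derivatives of the probabilities. With a fixed number of derivatives, uniform level and no common bound on the Jacobians, the exact separation rate is $n^{-1/4}$. The obstruction occurs for every smooth divergence criterion except that of exponential tilting. For that criterion, under standard regularity conditions, the two probability vectors yield a statistic that is asymptotically $\chi^2_1$ even under misspecification.

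## 1 Introduction

Consider i.i.d. observations $X_1,\dots,X_n$ and an estimating function $g(X,\theta)\in\mathbb R^r$, with $\theta\in\Theta\subset\mathbb R^p$ and $r\ge p$. The model
$$\mathrm E[g(X,\theta)]=0\tag{1}$$
is misspecified when no $\theta$ satisfies (1). An estimator then targets a pseudo-true value, and a simple null hypothesis becomes a statement about that value.

Empirical likelihood has good higher-order properties under correct specification (Newey and Smith, 2004). The exponential tilting (ET) estimator of Kitamura and Stutzer (1997) is more stable under misspecification. Schennach (2007) combined the two in the ETEL estimator, which inserts the ET probabilities into the empirical likelihood. Antoine and Dovonon (2021) inserted them into the Hellinger distance.

Felipe et al. (2015), building on Balakrishnan et al. (2015), carried this idea over to testing. They introduced two families of $\phi$-divergence statistics and their $(h,\phi)$ extensions. Every one of these statistics is a function of two vectors: the ET probabilities at the null value and at the ETEL estimator. In their simulations the choice of $\phi$ matters a great deal. At nominal level $0.05$, one misspecified design gives sizes from $0.176$ to $0.419$. It is natural to ask whether a better divergence, or a critical value estimated from the probabilities, would remove the distortion.

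The known remedies use the estimating function directly. Hall and Inoue (2003) showed that sampling noise in its Jacobian affects the variance of misspecified generalized method of moments estimators. Schennach (2007) derived the sandwich variance of ETEL, and Lee (2016) built Wald and bootstrap tests on it. Kleibergen and Zhan (2021) gave a robust score test for continuous updating. On the side of small-sample accuracy, Camponovo and Otsu (2014) proved that only empirical likelihood is Bartlett correctable in a power divergence family containing ETEL. We know of no lower bound on the side of robustness that covers arbitrary statistics and critical values.

This paper gives such a bound for all tests computed from the probabilities and the estimator. It concerns a scalar parameter and neighbourhoods of bounded analytic models satisfying Condition 4 below. In that setting no such test can keep its level for the ETEL pseudo-true value and guarantee non-trivial power at distance $O(n^{-1/2})$. We also find the exact separation rate. Both the choice of estimator and the restriction to the probabilities are responsible: the rate $n^{-1/2}$ returns if ET replaces ETEL, or if the test may inspect a single Jacobian.

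Section 2 defines the estimators and the class of tests. Section 3 constructs a calibrated statistic for ET. Section 4 contains the lower bounds and matching upper bounds. Section 5 treats two examples and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Exponentially tilted divergence estimators

The ET probability vector $\boldsymbol p(\theta)$ is defined by
$$p_i(\theta)=\frac{\exp\{\hat t(\theta)^Tg(X_i,\theta)\}}{\sum_j\exp\{\hat t(\theta)^Tg(X_j,\theta)\}},\qquad \sum_ip_i(\theta)g(X_i,\theta)=0 .$$
The population counterpart of $np_i(\theta)$ is
$$w_\theta(X)=\frac{\exp\{t(\theta)^Tg(X,\theta)\}}{\mathrm E\exp\{t(\theta)^Tg(X,\theta)\}},\qquad \mathrm E[w_\theta(X)g(X,\theta)]=0 .$$

Let $\phi\in C^\infty(0,\infty)$ satisfy $\phi''>0$, $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. Put $f(w)=w\phi(1/w)$. With $\boldsymbol u$ the uniform probability vector, define
$$Q_n(\theta)=D_\phi(\boldsymbol u,\boldsymbol p(\theta))=\frac1n\sum_if(np_i(\theta)),\qquad Q(\theta)=\mathrm Ef(w_\theta(X)).$$
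The estimator $\hat\theta$ minimizes $Q_n$, and the pseudo-true value $\theta_\phi$ minimizes $Q$. The choice $\phi_0(x)=x\log x-x+1$ gives ETEL, and $\phi_{-1}(x)=-\log x+x-1$ gives ET. We test
$$H_0:\theta_\phi=\theta_0\quad\text{against}\quad H_1:\theta_\phi\ne\theta_0,$$
and write
$$T_n=2n\{Q_n(\theta_0)-Q_n(\hat\theta)\}.$$
For $\phi=\phi_0$ this is the ETEL ratio statistic.

A **weight-based test of order $k\ge1$** is a measurable function $\Psi_n$, with values in $[0,1]$, of the record
$$\mathcal O_{n,k}=\Big(\hat\theta;\ \boldsymbol p(\hat\theta),\boldsymbol p'(\hat\theta),\boldsymbol p''(\hat\theta);\ \boldsymbol p(\theta_0),\boldsymbol p'(\theta_0),\dots,\boldsymbol p^{(k)}(\theta_0)\Big).\tag{2}$$
The record is set to a fixed symbol when it is undefined. The same function $\Psi_n$ is used for every estimating function, so $g$ enters only through (2).

For $\phi=\phi_0$, this class contains all the ETEL-based tests of Felipe et al. (2015), whichever divergence forms the statistic. It allows that divergence and the critical value to be chosen from the record. It also contains Wald and score tests whose sandwich variance is computed from the contributions $\log p_i(\theta)$, as one would for a parametric likelihood.

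## 3 A calibrated empirical divergence test statistic

In this section $\phi=\phi_{-1}$ and $p$ is arbitrary. Write $\theta_*=\theta_\phi$, $t_*=t(\theta_*)$ and $\dot w=\nabla_\theta w_\theta|_{\theta_*}$. Define
$$R_n=\frac{T_n^2}{n^2\,\|\boldsymbol p(\hat\theta)-\boldsymbol p(\theta_0)\|_2^2},\qquad 0/0=0 .\tag{3}$$

**Condition 1.**

i) $\theta_*$ is interior to $\Theta$, and $\hat\theta\to\theta_*$ in probability.

ii) Near $(\theta_*,t_*)$, the function $\exp\{t^Tg(X,\theta)\}$ is $C^2$ in $(\theta,t)$. It and its first derivatives have a square-integrable envelope, and its second derivatives have an integrable envelope.

iii) $\operatorname{Var}g(X,\theta_*)$, $H=\nabla^2Q(\theta_*)$ and $V=\mathrm E[\dot w\dot w^T]$ are positive definite.

**Theorem 2.** *Assume Condition 1, and let the tested value be $\theta_0=\theta_*-\Delta/\sqrt n$ with $\Delta\in\mathbb R^p$ fixed. Put $\Sigma=V^{1/2}H^{-1}V^{1/2}$ and let $Z\sim\mathcal N(V^{-1/2}H\Delta,I_p)$. Then*
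$$T_n\xrightarrow{\mathcal L}Z^T\Sigma Z,\qquad R_n\xrightarrow{\mathcal L}\frac{(Z^T\Sigma Z)^2}{Z^T\Sigma^2Z}\le Z^TZ .$$
*Equality holds if $p=1$, and for every $p$ if the model is correctly specified. In particular, the test $R_n>\chi^2_{p,\alpha}$ has limiting size at most $\alpha$, and exactly $\alpha$ in these two cases.*

**Proof.** Let $L_n(\theta,t)=n^{-1}\sum_i\exp\{t^Tg(X_i,\theta)\}$, so that $Q_n(\theta)=-\log\min_tL_n(\theta,t)$. By the uniform law of large numbers, $L_n$ converges locally in $C^2$ to its expectation. Convexity in $t$ and the implicit function theorem give $\hat t\to t$ in $C^1$ and $Q_n\to Q$ in $C^2$ near $\theta_*$, in probability. They also give $\hat t(\theta_*)-t_*=O_p(n^{-1/2})$.

Put $N_n(\theta,v)=-\log L_n(\theta,t(\theta)+v)$, with population version $N$. Since $\partial_vN(\theta,0)=0$ for all $\theta$, the mixed derivative of $N$ vanishes at $(\theta_*,0)$. Also $N_n(\theta,0)=Q(\theta)-\log\{n^{-1}\sum_iw_\theta(X_i)\}$ and $\mathrm E\dot w=0$. Hence
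$$\nabla Q_n(\theta_*)=\partial_\theta N_n(\theta_*,\hat t(\theta_*)-t_*)=-\frac1n\sum_i\dot w(X_i)+o_p(n^{-1/2}).$$
It follows that $d_n=\sqrt n(\hat\theta-\theta_0)\to H^{-1}V^{1/2}Z$ in law, and that $T_n=d_n^THd_n+o_p(1)$.

The envelope condition and the $C^1$ convergence of $\hat t$ give
$$\frac1n\sum_i\sup_{\theta\in[\theta_0,\hat\theta]}|n\nabla p_i(\theta)-\dot w(X_i)|^2=o_p(1).$$
Integrating along the segment shows that the denominator of (3) is $d_n^TVd_n+o_p(1)$. This proves both limits.

The inequality is the Cauchy–Schwarz inequality, with equality when $\Sigma$ is scalar. Under correct specification, put $G=\mathrm E[\partial g/\partial\theta^T]$ and $S=\mathrm E[gg^T]$. Then $\dot w=-G^TS^{-1}g$ and $V=H=G^TS^{-1}G$, so $\Sigma=I_p$. ∎

**Remark 3.** Normalizing a difference of criteria by the spread of its individual contributions is the idea of Vuong (1989). Kitamura (2000) used it with ET to compare non-nested moment models. Related corrections of parametric likelihood ratios appear in Kent (1982) and Pace et al. (2011). The role of Theorem 2 here is to show that, for ET, two probability vectors contain enough information for calibration.

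## 4 Limits to the robustness of empirical $\phi$-divergence test statistics

From now on $p=1$ and $\theta_0=0$. We fix a base model and write $t_0=t(0)$, $w=w_0(X)$ and $g_0=g(X,0)$. Define
$$\Omega=\mathrm E[wg_0g_0^T],\qquad \kappa=\Omega^{-1}\mathrm E[wf'(w)g_0].$$

**Condition 4.**

i) The functions $g(x,\cdot)$ extend holomorphically to a common complex disc about $0$, and are bounded there uniformly in $x$.

ii) $\operatorname{Var}g_0$ is non-singular, $t_0$ exists and is non-zero, $Q'(0)=0$ and $H=Q''(0)>0$.

iii) The vectors $t_0$ and $\kappa$ are linearly independent.

For ETEL, $\kappa=-\Omega^{-1}\mathrm E[g_0]$, which is the auxiliary parameter of Schennach (2007). For ET, $f'(w)=\log w$ and $\kappa=t_0$, so iii) always fails. Section 5 shows that for every other $\phi$, Condition 4 holds in a model with $r=2$ and three support points.

We now construct perturbations that add noise to the estimating function without changing the population weights. Let $\xi$ be a symmetric random sign independent of $X$, and put $h_\theta=(g(X,\theta)^T,\xi)^T$. For $\nu=(t^T,y)^T\in\mathbb R^{r+1}$, define
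$$\Lambda(\nu,\theta)=\log\mathrm Ee^{\nu^Th_\theta},\qquad m=\nabla_\nu\Lambda,\qquad D(\nu,\theta)=\mathrm Ef\big(e^{\nu^Th_\theta-\Lambda(\nu,\theta)}\big).$$
Let $\Lambda_n,m_n,D_n$ be their versions for the sample $(X_i,\xi_i)_{i\le n}$.

Fix a unit vector $e\perp t_0$. Under iii), choose it so that $\kappa^Te\ne0$. Put
$$b(\nu,s)=se+\frac{y-s\,t^Te}{t^Tt_0}\,t_0,\qquad A(\nu,s)=\big(I_r\ \ b(\nu,s)\big),$$
so that $A(\nu,s)^Tt=\nu$ for every $s$. Smooth functions $\nu(\theta)$ and $s(\theta)$ then define the estimating function
$$g_{\nu,s}(X,\xi,\theta)=A(\nu(\theta),s(\theta))\,\{h_\theta-m(\nu(\theta),\theta)\}.\tag{4}$$
The base model corresponds to $s=0$ and $\nu=\nu^\circ:=(t(\theta)^T,0)^T$.

Since $A^Tt=\nu$, the population weights of (4) are proportional to $e^{\nu(\theta)^Th_\theta}$. Its criterion is therefore $Q(\theta)=D(\nu(\theta),\theta)$. Neither the population weights nor the pseudo-true value depends on $s$.

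**Lemma 5.** *Assume Condition 4 i)–ii). There is a complex polydisc $\mathcal U$, with radius $R_0$ and centre $\mathsf c=(\nu^\circ(0),0,0)$, for which the following holds with probability tending to one. There is a holomorphic map $B_n$ on $\mathcal U$, real at real points, such that at each real $(\nu,s,\theta)\in\mathcal U$ the ET probabilities of $A(\nu,s)\{h_\theta-m(\nu,\theta)\}$ satisfy*
$$p_i\propto\exp(\hat\nu^Th_{\theta,i}),\qquad \hat\nu=\nu+n^{-1/2}B_n(\nu,s,\theta).\tag{5}$$
*Put $\Gamma_n(\nu,s,\theta)=\sqrt n\{D_n(\hat\nu,\theta)-D(\nu,\theta)\}$. Then $\sup_{\mathcal U}|B_n|=O_p(1)$. On the real part of $\mathcal U$, the $C^3$ norms of $\Gamma_n$, $\sqrt n(D_n-D)$ and $\sqrt n(\Lambda_n-\Lambda)$ are $O_p(1)$. Moreover,*
$$\partial_s\Gamma_n(\mathsf c)\xrightarrow{\mathcal L}\mathcal N\big(0,(\kappa^Te)^2\,\mathrm Ew^2\big).\tag{6}$$

The proof is in the Appendix.

Let $\Theta=[-\rho_0,\rho_0]$. For $0\le M\le\infty$, let $\mathcal G(M)$ consist of the models (4) with $\nu,s\in C^\infty(\Theta)$ and
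$$\|\nu-\nu^\circ\|_{C^2}\le\gamma,\qquad s(0)=0,\qquad |s|\le\gamma,\qquad |s'|\le M .$$
Fix any sufficiently small $\rho_0$, and then any sufficiently small $\gamma$, so that every member has the following properties:

- $(\nu(\theta),s(\theta),\theta)$ stays in the polydisc of radius $R_0/2$ about $\mathsf c$;
- $3H/4\le Q''\le2H$ on $\Theta$;
- $|\theta_\phi|\le\rho_0/2$.

Each member is thus a bounded smooth model with a unique, interior and strongly identified pseudo-true value. The number $M$ controls the noise in its Jacobian. Our null and alternative classes are
$$\mathcal G_0(M)=\{\text{members of }\mathcal G(M):\theta_\phi=0\},\qquad \mathcal G_1(\Delta)=\{\text{members of }\mathcal G(0):|\theta_\phi|\ge\Delta\}.$$
The alternatives have $s=0$, so their estimating functions are within $O(\gamma)$ of the base model in $C^2$.

By Lemma 5, simultaneously for all members,
$$Q_n(\theta)=Q(\theta)+n^{-1/2}\Gamma_n(\nu(\theta),s(\theta),\theta).\tag{7}$$
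Differentiating gives
$$\sqrt n\,Q_n'(0)=\sqrt n\,Q'(0)+s'(0)\,\partial_s\Gamma_n+\partial_\nu\Gamma_n\,\nu'(0)+\partial_\theta\Gamma_n,\tag{8}$$
with the derivatives of $\Gamma_n$ evaluated at $(\nu(0),0,0)$. By (6), a large score can come from either of the first two terms. The next lemma says that the record cannot tell which.

**Lemma 6.** *Assume Condition 4 and let $\varepsilon>0$. There are positive constants $c_1,c_2,M_0,n_0$ with the following property. If $n\ge n_0$, $M\ge M_0$, $k\ge1$ and $kM^2\le c_2\sqrt n$, then there are priors $\Pi_0$ on $\mathcal G_0(M)$ and $\Pi_1$ on $\mathcal G_1(c_1M/\sqrt n)$ under which the laws of $\mathcal O_{n,k}$ differ by at most $\varepsilon$ in total variation. The prior $\Pi_0$ does not depend on $n$ or $k$.*

The proof is in the Appendix. The first main theorem asks for the level only at each fixed null model.

**Theorem 7.** *Assume Condition 4. Let $\Psi_n$ be weight-based tests of order $k_n=o(\sqrt n)$ such that $\limsup_n\mathrm E\Psi_n\le\alpha$ at every fixed member of $\mathcal G_0(\infty)$. Then, for every $C>0$,*
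$$\limsup_{n\to\infty}\ \inf_{\mathcal G_1(C/\sqrt n)}\mathrm E\Psi_n\le\alpha .$$

**Proof.** Fix $\varepsilon>0$ and take $M=\max(M_0,C/c_1)$. Lemma 6 applies for all large $n$ and gives
$$\inf_{\mathcal G_1(C/\sqrt n)}\mathrm E\Psi_n\le\int\mathrm E\Psi_n\,d\Pi_1\le\int\mathrm E\Psi_n\,d\Pi_0+\varepsilon .$$
Since $\Pi_0$ is fixed, the reverse Fatou lemma bounds the upper limit of the right side by $\alpha+\varepsilon$. Let $\varepsilon\to0$. ∎

When the level is required uniformly, the loss can be measured exactly.

**Theorem 8.** *Assume Condition 4. Fix $k\ge1$, let $M_n\to\infty$ (the value $\infty$ is allowed), and put*
$$\Delta_n=\min\{M_nn^{-1/2},\,n^{-1/4}\}.$$
*For each $\varepsilon>0$ there are positive constants $c,C,C'$ for which the following hold.*

*a) If weight-based tests of order $k$ satisfy $\limsup_n\sup_{\mathcal G_0(M_n)}\mathrm E\Psi_n\le\alpha$, then*
$$\limsup_{n\to\infty}\ \inf_{\mathcal G_1(c\Delta_n)}\mathrm E\Psi_n\le\alpha+\varepsilon .$$

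*b) For large $n$, the test $T_n>Cn\Delta_n^2$ has size at most $\varepsilon$ on $\mathcal G_0(M_n)$. It has power at least $1-\varepsilon$ at every member of $\mathcal G(M_n)$ with $|\theta_\phi|\ge C'\Delta_n$.*

**Proof.** For a), apply Lemma 6 with $M=\min\{M_n,(c_2/k)^{1/2}n^{1/4}\}$.

For b), use (7) and Lemma 5. There are constants $K,K'$ such that, with probability at least $1-\varepsilon$, for all members of $\mathcal G(M_n)$ and all $\theta$,
$$|(Q_n-Q)(\theta)-(Q_n-Q)(0)|\le\frac K{\sqrt n}\min\{1,M_n|\theta|\}\le\frac{H\theta^2}8+K'\Delta_n^2 .\tag{9}$$
Also $Q(\theta)-Q(\theta_\phi)\ge H(\theta-\theta_\phi)^2/4$. Under the null these bounds give $T_n\le2nK'\Delta_n^2$. Under an alternative they give
$$T_n\ge2n\{Q_n(0)-Q_n(\theta_\phi)\}\ge2n\{H\theta_\phi^2/8-K'\Delta_n^2\}.$$
Take $C=2K'$ and $C'=5(K'/H)^{1/2}$. ∎

So the ETEL ratio statistic, with an inflated critical value, already attains the best separation rate. No other divergence improves that rate. The next theorem shows two ways to recover $n^{-1/2}$.

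**Theorem 9.** *Let $\varepsilon>0$. In each of the following cases there are constants $C,C'$ such that, for large $n$, the stated test has size at most $\varepsilon$ on $\mathcal G_0(\infty)$ and power at least $1-\varepsilon$ on $\mathcal G_1(C'/\sqrt n)$.*

*a) Condition 4 holds, and the test rejects when*
$$\sqrt n\,|Q_n'(0)|>C\{1+|\partial_\theta g_{\nu,s}(X_1,\xi_1,0)|\}.$$

*b) $\phi=\phi_{-1}$, Condition 4 i)–ii) holds, $e$ is any unit vector orthogonal to $t_0$, and the test rejects when $T_n>C$.*

**Proof.** a) By (8), $\sqrt n\,|Q_n'(0)-Q'(0)|\le K\{1+|s'(0)|\}$ for all members, with probability at least $1-\varepsilon$. By (4), the Jacobian at $0$ equals
$$s'(0)(\xi_1-\tanh y)\,\partial_sb$$
plus a uniformly bounded vector. Here $|\partial_sb|\ge1$ because $e\perp t_0$, and $|\xi_1-\tanh y|\ge1/2$ for small $\gamma$. Thus $1+|\partial_\theta g_{\nu,s}|$ lies between two constant multiples of $1+|s'(0)|$. This gives the size bound for large $C$. Under the alternatives, $s'=0$ and $|Q'(0)|\ge H|\theta_\phi|/2$, which gives the power bound.

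b) For ET,
$$Q_n(\theta)=\hat\nu^Tm(\nu,\theta)-\Lambda_n(\hat\nu,\theta),\qquad Q(\theta)=\nu^Tm(\nu,\theta)-\Lambda(\nu,\theta).$$
Both $\hat\nu-\nu$ and $m_n-m$ are uniformly $O_p(n^{-1/2})$. A Taylor expansion gives, uniformly over $\mathcal G(\infty)$ and $\Theta$,
$$(Q_n-Q)(\theta)=-(\Lambda_n-\Lambda)(\nu(\theta),\theta)+O_p(n^{-1}).$$
The leading term does not involve $s$. With probability at least $1-\varepsilon$, the left side of (9) is therefore at most
$$K(|\theta|/\sqrt n+1/n)\le H\theta^2/8+K'/n .$$
The proof of Theorem 8 b) now applies with $\Delta_n=n^{-1/2}$. ∎

**Remark 10.** The record in Theorem 7 is very rich. In the models used to prove it, outside an event of probability at most $\varepsilon$, the functions $\log\{np_i(\theta)\}$ agree on a fixed interval $[-\rho/2,\rho/2]$ with uniformly bounded holomorphic functions on $|\theta|<\rho$. The record therefore determines all of them on that interval up to an error $O(2^{-k_n})$. We do not prove a lower bound for tests that see the exact path $\theta\mapsto\boldsymbol p(\theta)$, and we do not claim that the order $o(\sqrt n)$ is maximal.

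## 5 Examples

**A three-point model.** Let $\phi\ne\phi_{-1}$. There are numbers $w_1<1<w_3$ with
$$\frac{f'(w_1)}{\log w_1}\ne\frac{f'(w_3)}{\log w_3}.\tag{10}$$
Otherwise $f'$ would be a multiple of $\log$, and the normalization would force $\phi=\phi_{-1}$.

Put $w_2=1$. Choose positive probabilities $q_j=P(X=j)$, $j=1,2,3$, with $\sum_jq_jw_j=1$. Choose $v\ne0$ with $\sum_jv_j=\sum_jv_jf'(w_j)=0$, and set
$$g_j(X,\theta)=1\{X=j\}-q_jw_j-\theta v_j,\qquad j=1,2 .$$
The constraints determine the weights, so $Q(\theta)=\sum_jq_jf(w_j+\theta v_j/q_j)$. Hence $Q'(0)=0$ and $Q''(0)>0$.

The functions $1,g_1,g_2$ span all functions of $X$. Up to additive constants, therefore, $t_0^Tg_0=\log w$ and $\kappa^Tg_0=f'(w)$. By (10), Condition 4 holds. For ETEL one may take
$$q=(\tfrac13,\tfrac13,\tfrac13),\qquad (w_1,w_2,w_3)=(\tfrac12,1,\tfrac32),\qquad v=(1,-4,3).$$
Together with Theorem 9 b), this shows that **ET is the only criterion of Section 2 that always escapes these lower bounds**. In particular, they apply to the Hellinger criterion of Antoine and Dovonon (2021).

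**The normal design.** Consider the design of Felipe et al. (2015), in the version that changes the constant of the second equation:
$$X\sim\mathcal N(0,1),\qquad g(X,\theta)=(X-\theta,\ X^2-2\theta^2-\delta)^T .$$
Let $1/2<\delta<2$, and let $\Theta$ be compact with $0$ in its interior. The tilted law is $\mathcal N(\theta,\theta^2+\delta)$, so for ET
$$Q(\theta)=\tfrac12\{2\theta^2+\delta-1-\log(\theta^2+\delta)\},\qquad \theta_*=0,\qquad H=2-\frac1\delta .$$
Also $\dot w=wX/\delta$, which gives $V=\{\delta(2-\delta)\}^{-3/2}$.

The envelopes of Condition 1 exist because $\delta<2$. Consistency follows from the uniform convergence of $Q_n$ on $\Theta$. By Theorem 2, $T_n\to(V/H)\chi_1^2$ under the null. At nominal level $0.05$, the limiting size of $T_n$ is about $0.17$ for $\delta=0.7$ and $0.043$ for $\delta=1.3$. The limiting size of $R_n$ is exactly $0.05$ for every $\delta\in(1/2,2)$.

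## 6 Conclusion

In the neighbourhoods studied here, no choice of divergence or weight-based critical value gives ETEL tests both a valid level under misspecification and guaranteed local power. Without a common bound on the Jacobians, the best uniform separation rate for tests of fixed order is $n^{-1/4}$.

The cause is that one divergence produces the probabilities while another selects the parameter. Noise orthogonal to the ET multiplier is then hidden from the record, yet it moves the estimator. Inference on the ETEL pseudo-true value needs further information, such as the Jacobians used by Schennach (2007) and Lee (2016). If the ET pseudo-true value is an acceptable target, the two probability vectors suffice, through the statistic (3).

## Appendix

**Proof of Lemma 5.** Suppose $q(X,\xi,\zeta)$ is smooth in a parameter $\zeta$ ranging over a cube, and each of its derivatives is uniformly bounded. Every derivative of the empirical process $n^{-1/2}\sum_i\{q(X_i,\xi_i,\zeta)-\mathrm Eq\}$ then has bounded variance. Its Sobolev norms in $\zeta$ are therefore $O_p(1)$, and so are its $C^j$ norms, by Sobolev embedding.

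Apply this to $e^{\nu^Th_\theta}$ on a small complex neighbourhood where its expectation stays away from zero. Apply it also to $f(e^{\nu^Th_\theta-c})$ at real $(\nu,\theta,c)$, and substitute $c=\Lambda_n$. This gives the bounds for $\Lambda_n-\Lambda$ and $D_n-D$. It also gives $m_n-m=O_p(n^{-1/2})$ in $C^1$ on the complex neighbourhood.

The sample multiplier $t+v$ solves
$$G_n(v):=A\{m_n(\nu+A^Tv,\theta)-m(\nu,\theta)\}=0 .$$
Uniformly in $(\nu,s,\theta)$, we have $G_n(0)=O_p(n^{-1/2})$. At $\mathsf c$ and $v=0$, the derivative $\partial_vG_n$ tends to $\Omega$. Thus $\|I-\Omega^{-1}\partial_vG_n\|\le1/2$ on a small fixed neighbourhood, with probability tending to one.

The iteration $v\mapsto v-\Omega^{-1}G_n(v)$, started at zero, then converges uniformly to a holomorphic root. This root is $O_p(n^{-1/2})$ and is real at real points. Put $B_n=\sqrt nA^Tv$. After shrinking the polydisc, Cauchy's estimates bound the derivatives of $B_n$, and the bound for $\Gamma_n$ follows.

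For (6), take $\nu=\nu^\circ(0)$ and $\theta=0$. The estimating function is then $g_0+s\xi e$, and $\hat\nu=(\hat t^T,s\,e^T\hat t)^T$. Differentiating the multiplier equation at $s=0$ gives
$$\Big(\sum_ip_ig_{0i}g_{0i}^T\Big)\partial_s\hat t+e\sum_ip_i\xi_i+(e^T\hat t)\sum_ip_i\xi_ig_{0i}=0 .$$
At $s=0$ the $p_i$ are independent of the signs, and $\max_i|np_i-w(X_i)|=o_p(1)$. Also $e^T\hat t=O_p(n^{-1/2})$, so the last term is $O_p(n^{-1})$. Finally,
$$\nabla_\nu D(\nu^\circ(0),0)=((\Omega\kappa)^T,0)^T.\tag{11}$$
Therefore
$$\partial_s\Gamma_n(\mathsf c)=\sqrt n\,\partial_\nu D_n\,\partial_s\hat\nu=-(\kappa^Te)\,n^{-1/2}\sum_iw(X_i)\xi_i+o_p(1),$$
and the central limit theorem gives (6). ∎

**Proof of Lemma 6.** We use Le Cam's method of two mixtures. It suffices to prove the bound $5\varepsilon$.

By Lemma 5 and $\kappa^Te\ne0$, there is a constant $K$ with the following property. For large $n$, on an event $\mathcal E_n$ of probability at least $1-\varepsilon$, all the norms in Lemma 5 are at most $K$, and $|\partial_s\Gamma_n(\mathsf c)|\ge1/K$. The event $\mathcal E_n$ depends only on the sample $(X_i,\xi_i)$, whose law is the same in all models. We condition on a sample in $\mathcal E_n$. The priors below do not depend on that sample.

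For $M\ge1$, put
$$\rho=c_\rho/M,\qquad \beta=c_\beta\rho^2,\qquad \tau=1/(\beta\sqrt n).$$
The small constants $c_\rho$, $c_\beta$ and $c_2$ are chosen in that order. Since $k\tau\le c_2/(c_\beta c_\rho^2)$, we can make $k\tau$ as small as we wish. Constants in $O(\cdot)$ may depend on $K$ and the base model. They do not depend on $c_\rho,c_\beta,c_2,M,k,n$ or the sample.

*Step 1. An algebra of power series.* For
$$x(\theta)=\sum_{j\ge0}\frac{x_j}{(j+1)^2}\Big(\frac\theta\rho\Big)^j,$$
put $\|x\|=\sup_j|x_j|$, using the maximum norm for vector coefficients. The inequality
$$\sum_{i=0}^j\frac{(j+1)^2}{(i+1)^2(j-i+1)^2}\le4\sum_{i\ge1}i^{-2}<7$$
gives $\|x\bar x\|\le7\|x\|\|\bar x\|$ for any two scalar series $x,\bar x$. On $|\theta|\le3\rho/4$, we have $x^{(i)}(\theta)=O(\rho^{-i}\|x\|)$ for $i\le2$.

The Taylor coefficients of $B_n$ of total degree $j$ at $\mathsf c$ are at most $KR_0^{-j}$. Substitution into $B_n$ is therefore a $C^1$ map on the series within distance $R_0/14$ of $\mathsf c$. Its values and its derivative are $O(1)$ in this norm.

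*Step 2. The models.* By (11), we may number the coordinates so that $\partial_{\nu_1}D(\nu^\circ(0),0)\ne0$. For a series $x$ with coefficients in $\mathbb R^{r+1}$, call the first coordinate of $x_1$ the *pivot*. Call all other scalar coefficients *free*. Put
$$J(\nu)=\partial_\nu D(\nu(0),0)\,\nu'(0)+\partial_\theta D(\nu(0),0),$$
which equals $Q'(0)$ in model (4).

Take a family $\omega$ of free coefficients in $[-1,1]$ and a number $z$ with $|z|\le M$. Choose the pivot so that $J(\nu^\circ+\beta x)=z/\sqrt n$. Explicitly, this equation reads
$$\partial_\nu D(\nu^\circ(0)+\beta x_0,0)\,x_1=4\rho\tau z-4\rho\beta^{-1}J(\nu^\circ+\beta x_0).$$
Since $J(\nu^\circ)=0$, we obtain
$$\|x\|=O(1),\qquad \partial_\omega x=O(1),\qquad \partial_zx=O(\rho\tau).\tag{12}$$
Derivatives in $\omega$ are measured in operator norm, with the supremum norm on $\omega$.

Fix a smooth cutoff $\chi$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-\frac34,\frac34]$. Fix a smooth $\sigma$ with $\sigma(u)=u$ on $[-\frac12,\frac12]$, $|\sigma|\le1$, $|\sigma'|\le1$ and $\sigma''$ bounded. For $|\mu|\le M$, set
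$$\nu(\theta)=\nu^\circ(\theta)+\beta\chi(\theta/\rho)x(\theta),\qquad s(\theta)=\mu\rho\,\sigma(\theta/\rho).$$
Then $\|\nu-\nu^\circ\|_{C^2}=O(c_\beta)$ and $|s|\le c_\rho$, so the model belongs to $\mathcal G(|\mu|)$.

We use two families, each indexed by $\omega$ and a number $v$ with $|v|\le M$:
$$\text{null: }(z,\mu)=(0,v),\qquad\text{alternative: }(z,\mu)=(v,0).$$
The first has $\theta_\phi=0$ and does not depend on $n$ or $k$. The second has $s=0$ and $|\theta_\phi|\ge|v|/(2H\sqrt n)$.

The function $\nu^\circ$ is holomorphic near $0$, by the implicit function theorem. Hence the series $(\nu^\circ+\beta x,\mu\theta,\theta)$ is within $O(c_\rho)$ of $\mathsf c$. By (5), on $|\theta|\le\rho/2$,
$$\hat\nu=\nu^\circ+\beta\hat x,\qquad \hat x=x+\tau B_n(\nu^\circ+\beta x,\mu\theta,\theta).$$
In both families, Step 1 and (12) give
$$\|\hat x-x\|=O(\tau),\qquad \partial_\omega(\hat x-x)=O(\tau),\qquad \partial_v(\hat x-x)=O(\rho\tau).\tag{13}$$
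By (7), $Q_n''-Q''=O(n^{-1/2}\rho^{-2})=O(\tau)$ on all of $\Theta$. Thus $Q_n''\ge H/2$ there.

*Step 3. The priors and the score.* Put $Z=\sqrt nQ_n'(0)$. By (8), in each family
$$Z=\zeta(\omega)\,v+\eta(\omega).$$
In the null family $\zeta=\partial_s\Gamma_n$. In the alternative family $\zeta=1+n^{-1/2}\partial_{\nu_1}\Gamma_n/\partial_{\nu_1}D$. These derivatives are evaluated at $\nu=\nu^\circ(0)+\beta x_0$ and $s=\theta=0$.

For small $\beta$ and large $n$, there is therefore a constant $K_1\ge2$ with
$$K_1^{-1}\le|\zeta|\le K_1,\qquad |\eta|\le K_1,\qquad \partial_\omega\zeta=O(1),\qquad\partial_\omega\eta=O(1).$$
Set
$$\ell=(\log K_1+K_1)/\varepsilon,\qquad M_0=K_1(\exp\ell+K_1),\qquad M_1=M/M_0,$$
and assume $M\ge M_0$. Let $\lambda$ have density $1/(2\ell|v|)$ on $M_1\le|v|\le M_1\exp\ell$.

In each family, take the coordinates of $\omega$ independent and uniform on $[-1,1]$, and take $v\sim\lambda$ independently. This defines $\Pi_0$ and $\Pi_1$, with $c_1=1/(2HM_0)$.

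Multiplication by $\zeta$ changes $\lambda$ by at most $(\log K_1)/\ell$ in total variation. Its density has variation $2/(\ell M_1)$, so translation by $\eta$ changes it by at most $K_1/\ell$. Hence, given $\omega$, the law of $Z$ is within $\varepsilon$ of $\lambda$.

At a cost of $\varepsilon$ in each family, we may therefore draw $Z\sim\lambda$ independently of $\omega$, and define $v=(Z-\eta)/\zeta$. This $v$ satisfies $|v|\le M$ and $\partial_\omega v=O(M)$. From now on, derivatives in $\omega$ are taken with $Z$ fixed. Since $M\rho\le1$, (12) and (13) give
$$\partial_\omega\hat x=O(1),\qquad \partial_\omega(\hat x-x)=O(\tau).\tag{14}$$

*Step 4. Reduction to finitely many coefficients.* Strong convexity gives $|\hat\theta|\le2|Z|/(H\sqrt n)$. Thus $\hat u=\hat\theta/\rho=O(\tau)$, and we may assume $|\hat u|\le1/4$.

On $|\theta|\le\rho/2$ we have $Q_n(\theta)=D_n(\nu^\circ+\beta\hat x,\theta)$. Hence $\partial_\omega Q_n''=O(\beta\rho^{-2})=O(1)$ there. Differentiating
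$$Z/\sqrt n+\int_0^{\hat\theta}Q_n''(\theta)\,d\theta=0$$
gives $\partial_\omega\hat\theta=O(|\hat\theta|)$. Consequently
$$\hat u=O(\tau),\qquad\partial_\omega\hat u=O(\tau).\tag{15}$$

Let $\tilde x$ be the polynomial of degree at most $k+3$ for which $\hat x-\tilde x$ is divisible by $\theta^{k+1}(\theta-\hat\theta)^3$. Its coefficients are $\tilde x_j=\hat x_j$ for $j\le k$ and, for $i=0,1,2$,
$$\tilde x_{k+1+i}=\hat x_{k+1+i}+\sum_{j\ge3}a_{ij}\,\hat u^{\,j-i}\,\frac{(k+2+i)^2}{(k+2+j)^2}\,\hat x_{k+1+j}.$$
Here $a_{0j}=\binom{j-1}2$, $a_{1j}=-j(j-2)$ and $a_{2j}=\binom j2$. These numbers come from the quadratic Taylor polynomial of $u^j$ at $\hat u$. Since $|a_{ij}|\le j^2$, (13)–(15) give, uniformly in $k$ and $j\le k+3$,
$$\tilde x_j-x_j=O(\tau),\qquad\partial_\omega(\tilde x_j-x_j)=O(\tau).\tag{16}$$

Given the sample, the record can be recovered from $Z$ and the free coefficients of $\tilde x$. The rule is the same in both families.

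1. The pivot of $\tilde x$ is determined by
$$Z/\sqrt n=\partial_\nu D_n(\hat\nu(0),0)\,\hat\nu'(0)+\partial_\theta D_n(\hat\nu(0),0),$$
because $k\ge1$ and $\partial_{\nu_1}D_n\ne0$.
2. Since $\|\tilde x\|=O(1)$, the second derivative of $\theta\mapsto D_n(\nu^\circ+\beta\tilde x,\theta)$ is at least $3H/4-O(c_\beta+n^{-1/2})>0$ on $|\theta|\le\rho/2$. By interpolation, its unique critical point there is $\hat\theta$.
3. By (5), the required derivatives of $\boldsymbol p$ at $0$ and at $\hat\theta$ are unchanged when $\tilde x$ replaces $\hat x$.

*Step 5. The free coefficients are almost uniform.* Condition also on $Z$ and on the coordinates of $\omega$ of degree greater than $k+3$. The remaining coordinates form a uniform vector $U$ on $[-1,1]^N$, where $N=(r+1)(k+4)-1$.

By (16), the free coefficients of $\tilde x$ equal $G(U)$ for a $C^1$ map $G$ satisfying
$$|G(u)-u|_\infty\le\tau',\qquad\|DG(u)-I\|_{\infty\to\infty}\le\tau',\qquad\tau'=O(\tau)<1 .$$
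The map $G$ is injective, and $|\det DG|\ge(1-\tau')^N$. It sends the inner cube $\mathcal C=[-1+\tau',1-\tau']^N$ into $[-1,1]^N$. By a change of variables, for every Borel set $S$,
$$P(U\in S)\ge(1-\tau')^NP\{U\in\mathcal C,\ G(U)\in S\}\ge P\{G(U)\in S\}-2N\tau' .$$
The total variation distance between $G(U)$ and $U$ is thus $O(k\tau)$. It is at most $\varepsilon$ when $c_2$ is small.

In each family, the joint law of $Z$ and the free coefficients of $\tilde x$ is therefore within $2\varepsilon$ of $\lambda\otimes\mathrm{Unif}[-1,1]^N$. By Step 4, the two conditional laws of the record differ by at most $4\varepsilon$. Adding $P(\mathcal E_n^c)\le\varepsilon$ completes the proof. ∎
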